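# Sequential Double Robustness at Every Instant for Conditional Survival Probabilities with Time-Varying Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu, Carone, Luedtke and Gilbert (2025) estimate a conditional survival probability consistently when, throughout each of $K$ windows between study visits, either the outcome model or the censoring model is correct. We replace these $2^K$ patterns by all subsets of the follow-up period. One of the two models must be correct at each instant, but the set of times at which it is the outcome model is unknown and arbitrary. Under a bounded censoring hazard and regularity conditions on the working models, we construct an estimator of the conditional survival function that attains the rate for uncensored data. The corresponding marginal estimator is uniformly asymptotically normal at the root-$n$ rate and can be made efficient. No condition on a cross-integrated remainder is needed, and covariates may be updated continuously. We also show that the analogous statement with covariate values in place of times is false.

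## 1 Introduction

In a long trial or cohort study, the reasons for leaving follow-up change over time. An outside vaccine may become available, or a site may interrupt its work. A censoring model can therefore be adequate in some periods and wrong in others, and so can a model for the chance of remaining event-free. These periods are rarely known, and they need not begin or end at study visits.

Augmented inverse probability of censoring weighting (Robins and Rotnitzky, 1992) is consistent if one of the two models is correct over the whole follow-up. Rytgaard et al. (2022) and Sandqvist (2024) developed continuous-time versions with flexible nuisance estimators. Inference for such methods rests on a negligible integral of cross errors (Ying, 2023).

Sequentially doubly robust (SDR) estimators allow the correct model to change from stage to stage (Luedtke et al., 2017; Rotnitzky et al., 2017). The closest work to ours is Qiu et al. (2025), who extended this property to continuous event and censoring times, with the windows between $K$ fixed visits as stages. Their Theorem 3 and Corollary 2 give a bias bound and consistency when one model is correct on each entire window. If the other model is wrong, the bound is of first order in the nuisance error. Their Theorem 4 gives asymptotic normality when the influence function is estimated consistently and the remainder is $o_p(n^{-1/2})$.

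A separate literature studies inference with one inconsistent nuisance estimator (Benkeser et al., 2017; Díaz, 2019; Bonvini et al., 2024; van der Laan et al., 2024), or with only the outcome regression restricted (Hirshberg and Wager, 2021; Gu et al., 2026). Zhang et al. (2021) treat finitely many stages under sparsity. To our knowledge, none of these results allows the correct model to change at infinitely many unknown times.

In this paper, we allow it to change on an arbitrary set of times, and we strengthen consistency to the uncensored rate (Theorem 1) and to uniformly valid root-$n$ inference (Theorem 2). The difficulty is that the class of all subsets of an interval is far too large to learn. Theorem 3 shows that this is a real obstacle: when the correct model changes on an arbitrary set of covariate values, no estimator is uniformly consistent.

Our construction borrows defensive forecasting (Vovk et al., 2005), in the minimax form due to Hart (see Foster and Vohra, 1998) and Sandroni (2003), and the stabilized online one-step estimator of Luedtke and van der Laan (2016). Calibration has been used to obtain robustness by Kim et al. (2022) and van der Laan et al. (2024). We add pseudo-outcomes that are unbiased under the forecast and nearly unbiased under the truth, and a multiscale analysis of the periods in which the outcome model fails.

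## 2 Problem setup

Scale time so that the horizon is 1. Let $T>0$ be the event time and $Y=1(T>1)$. Let $\mathcal F_t$ be the history of covariates and event status up to $t$ in the absence of censoring, frozen at $T$. The baseline covariate $H_1$ generates $\mathcal F_0$. All processes are progressively measurable functions of this history.

Let $C$ be the censoring time, with $C=\infty$ if censoring does not occur by $T\wedge1$. An observation $O$ consists of $C$ and the history up to $C\wedge1$. We observe $n\ge3$ independent copies under a law $P_*$. The estimands are
$$\beta_*(H_1)=P_*(T>1\mid H_1),\qquad \alpha_*=P_*(T>1).$$
A later landmark time is handled by restricting to the individuals then at risk.

**Condition 1 (Censoring at random with bounded hazard).** For $t\le1$, $P_*(C>t\mid\mathcal F_1)=\exp\{-\int_0^t\lambda_*(s)\,ds\}$, where $0\le\lambda_*\le L$ and $\lambda_*(t)=0$ for $t\ge T$.

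The outcome process is the martingale $V_*(t)=P_*(T>1\mid\mathcal F_t)$.

In the *fixed-visit design* of Qiu et al., covariates are measured at $0=t_1<\dots<t_K<t_{K+1}=1$, and $H_k$ is the history at $t_k$. Their nuisance functions are the event and censoring survival curves $S_{*,k},G_{*,k}$ within window $k$, and $U_{*,k}=P_*(T>1\mid T>t_{k+1},H_k)$. For $t\in[t_k,t_{k+1})$ and $T>t$,
$$V_*(t)=U_{*,k}\frac{S_{*,k}(t_{k+1}\mid H_k)}{S_{*,k}(t\mid H_k)},\qquad \lambda_*(t)=-\partial_t\log G_{*,k}(t\mid H_k).$$

The analyst specifies working models $\mathcal V$ for $V_*$ and $\mathcal L$ for $\lambda_*$. Their members take values in $[0,1]$ and $[0,L]$, respectively, and vanish from $T$ on. The analyst also specifies a class $\mathcal B$ of $[0,1]$-valued functions of $H_1$ for $\beta_*$.

We write $\|\cdot\|_2$ for the $L^2(P_*)$ norm. Constants in $\lesssim$ depend only on the constants $L,K,\gamma,p,q,\kappa$ of the conditions and the algorithm.

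## 3 Identification formula

For a pair $(v,\lambda)$, put $\Lambda(t)=\int_0^t\lambda$. The transformation of Robins and Rotnitzky (1992) is
$$\mathscr T(v,\lambda)=1(C>1)e^{\Lambda(1)}Y+1(C\le1)e^{\Lambda(C)}v(C)-\int_0^{C\wedge1}e^{\Lambda}\lambda v\,dt.\tag{1}$$
In the fixed-visit design, integration by parts turns it into the SDR transformation of Qiu et al. With $\mathscr T_*=\mathscr T(V_*,\lambda_*)$, the efficient influence function for $\alpha_*$ is $\mathscr T_*-\alpha_*$.

Under Condition 1, $E_*[\mathscr T(v,\lambda)\mid\mathcal F_1]=Y+\int_0^1e^{\Lambda-\Lambda_*}(\lambda_*-\lambda)(v-Y)\,dt$. Conditioning the integrand on $\mathcal F_t$ gives the known identity
$$E_*[\mathscr T(v,\lambda)\mid H_1]-\beta_*(H_1)=E_*\Big[\int_0^1e^{\Lambda-\Lambda_*}(\lambda_*-\lambda)(v-V_*)\,dt\ \Big|\ H_1\Big].\tag{2}$$
Thus $\beta_*$ is identified by any pair satisfying the following condition.

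**Condition 2 (One correct model at each instant).** There are $v^\circ\in\mathcal V$ and $\lambda^\circ\in\mathcal L$ such that, with
$$A=\{t\in[0,1]:v^\circ(t)=V_*(t)\text{ a.s.}\},$$
we have $\lambda^\circ(t)=\lambda_*(t)$ a.s. for almost every $t\notin A$.

The $2^K$ patterns of Qiu et al. are the cases in which one model is correct on each whole window. Here $A$ may be, for example, a Cantor set of positive measure. Neither $A$ nor $(v^\circ,\lambda^\circ)$ is known. Fitting a working model over a whole window need not recover this pair, since the fit is affected by the times at which the model is wrong.

**Condition 3 (Regularity in time).** There are $\gamma\in(0,1/2]$ and times $0=t_1<\dots<t_{K+1}=1$ such that, for $t'<t<t''$ in a common window $[t_k,t_{k+1})$:

(i) $E_*[1(T>t)\{f(t)-f(t')\}^2]\le L(t-t')^{2\gamma}$ for $f=v^\circ,\lambda^\circ$;

(ii) if $t',t''\in A$, then $E_*[\{v^\circ(t)-V_*(t)\}^2\mid H_1]\le L(t''-t')^{1+2\gamma}$.

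With fixed visits, this can be guaranteed by the choice of working models alone.

**Lemma 1.** The following hold with $\gamma=1/2$ and a suitable $L$.

(a) In the fixed-visit design, Condition 3 holds if, before $T$, $v^\circ$ and $\lambda^\circ$ are functions of $(t,H_k)$ that are uniformly Lipschitz in $t$ within each window.

(b) For any covariate process, part (ii) holds if $|E_*[v^\circ(t'')\mid\mathcal F_t]-v^\circ(t)|$ is at most a constant multiple of $t''-t$ within each window.

Part (b) covers functions with two bounded derivatives of a diffusion with bounded coefficients, when the event hazard is bounded.

*Remark 1.* Censoring may also have atoms at finitely many known times, if its true and modeled conditional probabilities $g$ there are bounded away from one. Insert a unit interval at each such time, freeze the history on it, and give each individual censored there an independent uniform time in the interval. The resulting hazard $g/(1-gs)$ is bounded and Lipschitz in $s$.

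## 4 Estimation of conditional survival probability function

**Condition 4 (Entropy).** For some $p\ge1$ and $q>0$, and all $\epsilon\in(0,1]$, the supremum-norm $\epsilon$-entropies of $\mathcal V$ and $\mathcal L$ are at most $L\epsilon^{-p}$, and that of $\mathcal B$ is at most $L\epsilon^{-q}$.

Cox models with bounded covariates and coefficients and uniformly bounded Lipschitz baseline hazards have $p=1$. A Hölder ball of order $s$ in $d$ variables has exponent $d/s$.

Fix increasing finite $2^{-m}$-nets $\mathcal V_m,\mathcal L_m,\mathcal B_m$, with log-cardinalities $\lesssim2^{mp},2^{mp},2^{mq}$. By rounding, we take their members to have finitely many values, in the same ranges as before.

The estimator reads the sample one individual at a time. Before each one it forecasts the law of a finite summary of the data, in such a way that a list of tests cannot refute the forecasts.

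**Records.** Let $M=\lceil\log_2n\rceil$, $N=\lceil n^{\log n}+2L\rceil$ and $s_l=(l-1)/N$. Bin $l$ is $[s_l,s_{l+1})$. Put $R_l=1(C>s_l)$ and $D_l=R_l-R_{l+1}$, and write $f_l=f(s_l)$ for a working or net process.

Block $l$ is the vector of values at $s_l$ of all members of $\mathcal V_M$ and $\mathcal L_M$. Block 1 also includes the values of the members of $\mathcal B_M$. The *record* $Z$ lists block $l$ and then $D_l$ for each $l\le N$ with $R_l=1$, and ends with $Y$ if $R_{N+1}=1$. Let $\mathcal Z$ be the finite set of such strings in which each block has a value that it takes for some history.

**Forecasts.** Let $\mathcal P$ be the set of laws on $\mathcal Z$ under which $D_l=1$ has conditional probability at most $L/N$ given the preceding entries. These constraints are linear, so $\mathcal P$ is a polytope. It contains the true law of $Z$, and its strictly positive members are dense. Fix a finite set $\Theta\subset\mathcal P$ of strictly positive laws that is $1/n$-dense in $\ell_1$.

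For $P=\theta\in\Theta$, let $\mathcal G_l$ be generated by the record through block $l$. For $P=P_*$, let it contain everything observed by time $s_l$. In both cases define, on $\{R_l=1\}$,
$$\lambda_{P,l}=N\,P(D_l=1\mid\mathcal G_l),\qquad V_{P,l}=E_P[V_{P,l+1}\mid\mathcal G_l,D_l=0],\qquad V_{P,N+1}=Y.$$
We write $\lambda_{*,l},V_{*,l}$ when $P=P_*$. The sequences $\lambda_\theta,V_\theta$ are functions of the record and can be evaluated on real data.

With $w_{j,l}=\prod_{j\le i<l}(1-\lambda_i/N)^{-1}$, the grid version of (1) started at bin $j$ is
$$\mathscr T_j(v,\lambda)=R_{N+1}w_{j,N+1}Y+\sum_{l=j}^NR_lw_{j,l+1}(D_l-\lambda_l/N)v_l.$$
Fix $\kappa\in(0,1)$ and put
$$\mathscr T^\theta=\mathscr T_1(V_\theta,\lambda_\theta),\quad\alpha_\theta=E_\theta\mathscr T^\theta,\quad\sigma_\theta^2=\mathrm{Var}_\theta\,\mathscr T^\theta,\quad\omega_\theta=1/\max(\sigma_\theta,\kappa).$$

**Hybrids.** A *hybrid* of level $m$ is a triple $c=(I,v,\lambda)$ with $I\subset\{1,\dots,N\}$, $v\in\mathcal V_m$ and $\lambda\in\mathcal L_m$. Let $\mathscr T^c_j$ be $\mathscr T_j$ evaluated at the pair equal to
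$$(V_{\theta,l},\lambda_l)\ \text{ for }l\in I,\qquad(v_l,\lambda_{\theta,l})\ \text{ for }l\notin I.$$
Thus each bin takes one nuisance from a working model and the other from the forecast. Write $\mathscr T^c=\mathscr T_1^c$.

**Tests.** The scalar multipliers are $1,\alpha_\theta,\sigma^2_\theta,\omega_\theta,\omega_\theta^2$. For $b\in\mathcal B_{m'}$ we also use as multipliers $d=b-V_{\theta,1}$, its layers
$$d_u=u^{-1}d\,1(u/2<|d|\le u),\qquad u=1,2^{-1},\dots,2^{-M},$$
and $|d_u|$. A *test* is a multiplier times one of
$$F_1^c=\sum_{l\in I}R_l(\lambda_l-\lambda_{\theta,l})\Big(D_l-\frac{\lambda_{\theta,l}}N\Big),\qquad F_2^c=\frac1N\sum_{l\notin I}R_l(v_l-V_{\theta,l})(\mathscr T_l^c-V_{\theta,l}),$$
$$\mathscr T^c-\mathscr T^\theta,\qquad\mathscr T^c-\mathscr T^{c'},\qquad\mathscr T^\theta-V_{\theta,1},$$
or a scalar multiplier times $\mathscr T^\theta-\alpha_\theta$ or $(\mathscr T^\theta-\alpha_\theta)^2-\sigma^2_\theta$.

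For $1\le k\le N$ and $0\le m,m'\le M$, group $(k,m,m')$ consists of the tests that use $b\in\mathcal B_{m'}$ and hybrids of level $m$ whose sets $I$ have at most $k$ runs of consecutive bins. A *bet* is a nonzero test $F$ with a stake $\eta=\pm2^{-j}/\|F\|_\infty$, $1\le j\le M$. The supremum norm is over $\Theta\times\mathcal Z$.

**Algorithm 1.**

1. Divide one unit of capital equally among the groups, and within each group equally among its bets.
2. For $i=1,\dots,n$:
   - Let $g_i(\theta,z)$ be the capital-weighted average of $\eta F(\theta,z)$ over all bets.
   - Draw $\theta_i$ from a distribution $\nu$ on $\Theta$ that minimizes $\max_{P\in\mathcal P}\sum_\theta\nu(\theta)E_Pg_i(\theta,Z)$.
   - Read $Z_i$ and multiply the capital of each bet by $1+\eta F(\theta_i,Z_i)$.
3. Return $\hat\beta=n^{-1}\sum_iV_{\theta_i,1}$.

The output is a $[0,1]$-valued function of $H_1$. The algorithm does not use $A$, $\gamma$ or the times $t_k$. Below, $\mathbb E$ averages over the sample and the random draws.

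**Theorem 1 (Sequential double robustness at every instant).** Under Conditions 1–4, if $p<2+q$, then
$$\big\{\mathbb E\|\hat\beta-\beta_*\|_2^2\big\}^{1/2}\lesssim\inf_{b\in\mathcal B}\|b-\beta_*\|_2+n^{-1/(2+q)}.$$
The constant does not depend on $A$.

For a Hölder ball $\mathcal B$, this is the minimax regression rate without censoring (Stone, 1982). Since $q$ can always be increased, $\hat\beta$ is uniformly consistent for every finite $p$ when $\beta_*\in\mathcal B$.

The rate is an improvement even for the $2^K$ window patterns. If one model in a window is wrong, the bound in Theorem 3 of Qiu et al. is of the order of the estimation error of the other, typically $n^{-1/(2+p)}$. That bound reaches the uncensored rate only for $p\le q$.

*Remark 2.* The following heuristic explains why $A$ can be arbitrary. On a gap of $A$ of length about $a$, the outcome model errs by at most order $a^{1/2+\gamma}$. There are at most about $1/a$ such gaps, and the censoring model is correct on them. For small $a$, the forecasts therefore learn the hazard there to accuracy about $(na)^{-1/2}$. By (2), these gaps contribute a bias of about $a^\gamma n^{-1/2}$, which is summable over dyadic $a$. The few long gaps are handled by hybrids.

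## 5 Estimator of marginal survival probability

Write $\langle F\rangle=n^{-1}\sum_iF(\theta_i,O_i)$. Using the same forecasts, define
$$\hat\alpha=\frac{\langle\omega_\theta\mathscr T^\theta\rangle}{\langle\omega_\theta\rangle},\qquad\hat\sigma=\frac1{\langle\omega_\theta\rangle}.$$
A *step process* is one that is constant in time on each interval of a finite deterministic partition.

**Theorem 2 (Inference and efficiency).** Assume Conditions 1–4.

(a) $\mathbb E|\hat\alpha-\alpha_*|\lesssim n^{-1/2}$ if $p<2$, and $\mathbb E|\hat\alpha-\alpha_*|\lesssim n^{-1/p}\log^2n$ if $p\ge2$.

(b) If $p<2$, then $\sqrt n(\hat\alpha-\alpha_*)/\hat\sigma$ converges in distribution to $\mathrm N(0,1)$. The convergence is uniform over all laws that satisfy the conditions with given constants and have $\alpha_*(1-\alpha_*)\ge2\kappa^2$.

(c) Fix a law as in (b). Suppose that $(v^\circ,\lambda^\circ)=(V_*,\lambda_*)$, or that $V_*$ and $\lambda_*$ are $L^2(dt\times P_*)$ limits of step processes in $\bigcup_m\mathcal V_m$ and $\bigcup_m\mathcal L_m$. Then $\hat\alpha$ is asymptotically linear with the efficient influence function $\mathscr T_*-\alpha_*$.

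By (b), Wald intervals have asymptotically correct coverage uniformly in $A$.

The second alternative in (c) can be arranged in advance when each $\mathcal F_t$ is countably generated. Take step processes with rational jump times and rational values on the sets of countable generating algebras. They form a sequence that is dense under every law, and adding its first $m$ terms to the nets of level $m$ preserves the bounds on their sizes. The estimator is then efficient at every law covered by (b), even when both working models are wrong part of the time.

*Remark 3.* The root-$n$ rate cannot be extended to any $p>2$. Robins et al. (2009) showed that the mean of a binary outcome missing at random is not root-$n$ estimable when the regression and inverse response probability have Hölder orders $s,s'$ on $[0,1]^d$ with $s+s'<d/2$. Place censoring uniformly in the first half of follow-up and events uniformly in the second. This embeds their model in ours with $p=d/s$, and $s'$ may be arbitrarily small.

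## 6 Limits of sequential double robustness

The right side of (2) also vanishes when the correct model varies with the covariates, and (2) needs no regularity in time. Neither extension carries over to estimation.

**Theorem 3 (Lower bounds).** For every $n$ and each setting below, there are working models with $|\mathcal V|=2$ and $|\mathcal L|=1$, and a family of laws over which
$$\inf_{\tilde\alpha}\sup_{P_*}P_*\big(|\tilde\alpha-\alpha_*|\ge1/24\big)\ge1/4.$$
These laws have one baseline covariate, conditionally independent censoring, and conditional probability at least $1/2$ of remaining uncensored.

(a) Conditions 1, 3 and 4 hold with absolute constants. In place of Condition 2, some pair $(v^\circ,\lambda^\circ)$ has, for each value of $H_1$, one member that is correct at all times.

(b) Conditions 2 and 4 hold, but the hazard bound and Condition 3 are not imposed.

By (b), the independence and positivity conditions of Qiu et al. are not enough for Theorem 2. Some further restriction in time is necessary.

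## 7 Discussion

Our results have several limitations. First, Algorithm 1 is finite but far too expensive to run at realistic sample sizes. It establishes what is statistically attainable, and a practical version remains to be found. Second, our assumptions are not nested with those of Qiu et al., who allow general censoring distributions and black-box learners. We use a bounded hazard and explicit working classes. Third, our theorems concern a new estimator. They bypass the product bound that those authors conjecture for their own estimator, and do not settle it. Finally, we do not give confidence bands for $\beta_*$.

# Supplement: Proofs

## S1 Identification and grid approximation

*Proof of Lemma 1.* (a) Part (i) is immediate. For (ii), fix a value of $H_k$ outside a null set, and regard $V_*$ and $v^\circ$ before $T$ as deterministic curves. The curve $V_*$ is nondecreasing. If $S_{*,k}(t''\mid H_k)>0$, then $v^\circ(t')\le V_*(t)\le v^\circ(t'')$. If $S_{*,k}(t''\mid H_k)=0<S_{*,k}(t\mid H_k)$, then $V_*(t)=V_*(t')=v^\circ(t')=0$. In both cases the Lipschitz property bounds $|v^\circ(t)-V_*(t)|$ by a multiple of $t''-t'$.

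(b) For $t''\in A$, we have $V_*(t)=E_*[v^\circ(t'')\mid\mathcal F_t]$. ∎

**Lemma S1.** Let $P\in\Theta\cup\{P_*\}$, and let $v,v'\in[0,1]$ and $\lambda,\lambda'\in[0,L]$ be adapted sequences. Then $|\mathscr T_j(v,\lambda)|\lesssim1$ and, on $\{R_j=1\}$,
$$E_P[\mathscr T_j(v,\lambda)\mid\mathcal G_j]-V_{P,j}=E_P\Big[\frac1N\sum_{l\ge j}R_lw_{j,l+1}(\lambda_{P,l}-\lambda_l)(v_l-V_{P,l})\ \Big|\ \mathcal G_j\Big],\tag{S1}$$
$$|\mathscr T_j(v,\lambda)-\mathscr T_j(v',\lambda')|^2\lesssim\sum_lR_l\Big\{\frac{(\lambda_l-\lambda'_l)^2}N+\Big(D_l+\frac1N\Big)(v_l-v'_l)^2\Big\}.\tag{S2}$$
Moreover, $\sigma_\theta^2\ge\alpha_\theta(1-\alpha_\theta)$, and every test satisfies $E_\theta F(\theta,Z)=0$.

*Proof.* We have $1\le w_{j,l}\le e^{2L}$ and $\sum_l(D_l+1/N)\le2$. Replacing $\lambda$ by $\lambda'$ changes $w_{j,l}$ by $\lesssim N^{-1}\sum_{i<l}|\lambda_i-\lambda_i'|$. Boundedness and, by Cauchy–Schwarz, (S2) follow.

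Put $z_l=R_lw_{j,l}$. Then $z_l-z_{l+1}=R_lw_{j,l+1}(D_l-\lambda_l/N)$, and summation by parts gives
$$\mathscr T_j-V_{P,j}=\sum_{l\ge j}z_{l+1}(V_{P,l+1}-V_{P,l})+\sum_{l\ge j}(z_l-z_{l+1})(v_l-V_{P,l}).$$
The first sum consists of martingale differences. Conditioning each term of the second on $\mathcal G_l$ proves (S1).

Now take $j=1$, $P=\theta$ and $(v,\lambda)=(V_\theta,\lambda_\theta)$, so that the second sum vanishes. Both $z_l$ and $z_lV_{\theta,l}$ are martingales, and $z_l^2\ge z_l$. Hence
$$\sigma_\theta^2\ge\mathrm{Var}_\theta V_{\theta,1}+\sum_lE_\theta\big[z_{l+1}V_{\theta,l+1}^2-z_lV_{\theta,l}^2\big]=\alpha_\theta-\alpha_\theta^2,$$
where we used $Y^2=Y$.

Under $\theta$, one factor in every summand of (S1) vanishes for a hybrid. Thus $E_\theta[\mathscr T^c_j\mid\mathcal G_j]=V_{\theta,j}$ on $\{R_j=1\}$, and likewise for $\mathscr T^\theta$. Since multipliers are $\mathcal G_1$-measurable, all tests have mean zero. ∎

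Let $I_*$ be the set of bins that do not meet $A$. Its maximal runs are called *gaps*, and the length of a gap is its number of bins divided by $N$. A gap is *ordinary* if it has a neighboring bin on each side and lies, together with these neighbors, in one window. At most $2K$ gaps are not ordinary.

**Lemma S2.** Under Conditions 1–3:

(a) On $\{R_l=1\}$, $|V_{*,l}-V_*(s_l)|\lesssim N^{-1/2}$ and $\lambda_{*,l}=NE_*[\int_{s_l}^{s_{l+1}}\lambda_*\mid\mathcal F_{s_l}]+O(1/N)$.

(b) We have
$$\frac1N\sum_{l\in I_*}E_*[R_l(\lambda^\circ_l-\lambda_{*,l})^2]+\frac1N\sum_{l\notin I_*}E_*[R_l(v_l^\circ-V_{*,l})^2]\lesssim N^{-2\gamma}.$$

(c) If bin $l$ lies in an ordinary gap of length $a$, then $E_*[R_l(v^\circ_l-V_{*,l})^2\mid H_1]\lesssim a^{1+2\gamma}+1/N$.

*Proof.* (a) Let $\chi_l=\exp(-\int_{s_l}^{s_{l+1}}\lambda_*)$. By Condition 1, $R_l$ is independent of $\mathcal F_1$ given $\mathcal F_{s_l}$. Hence $\lambda_{*,l}=NE_*[1-\chi_l\mid\mathcal F_{s_l}]$, which gives the second claim. Backward induction also gives
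$$V_{*,l}=E_*\Big[Y\prod_{j\ge l}\zeta_j\ \Big|\ \mathcal F_{s_l}\Big],\qquad\zeta_j=\chi_j/E_*[\chi_j\mid\mathcal F_{s_j}].$$
Each $\zeta_j$ is $\mathcal F_{s_{j+1}}$-measurable, has mean one given $\mathcal F_{s_j}$, and is within $2L/N$ of one. The product therefore has conditional mean one and conditional variance at most $(1+4L^2/N^2)^N-1\lesssim1/N$. This gives the first claim.

(b) At most $K$ bins meet two windows, and they contribute $O(1/N)$. For $t$ in any other bin $l$ and $f=v^\circ,\lambda^\circ$, Condition 3(i) gives
$$E_*\{f(t)-f_l\}^2\lesssim N^{-2\gamma}+P_*(s_l<T\le s_{l+1}).\tag{S3}$$
The last terms sum to at most one. If $l\in I_*$, then $\lambda^\circ=\lambda_*$ almost everywhere on the bin, so (a), (S3) and Jensen's inequality bound the first sum.

If $l\notin I_*$, choose $t\in A$ in the bin and write
$$v_l^\circ-V_*(s_l)=\{v_l^\circ-v^\circ(t)\}+\{V_*(t)-V_*(s_l)\}.$$
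The first term is controlled by (S3). The second moments of the second terms sum to at most one, because $V_*$ is a martingale in $[0,1]$. Now apply (a).

(c) The neighboring bins contain points $t',t''\in A$ with $t'<s_l<t''$ and $t''-t'\le3a$. Apply Condition 3(ii) and (a). ∎

## S2 Bounds

**Lemma S3.** Let $F$ be a test in group $(k,m,m')$, and put $\Gamma=k\log N+2^{mp}+2^{m'q}$. Then
$$\mathbb E|\langle F\rangle|\lesssim\{\mathbb E\langle F^2\rangle\,\Gamma/n\}^{1/2}+\|F\|_\infty\Gamma/n.$$

*Proof.* We have $|g_i|\le1/2$ and $E_\theta g_i(\theta,Z)=0$. So for every $P\in\mathcal P$, a nearest $\theta\in\Theta$ satisfies $E_Pg_i(\theta,Z)\le1/n$. By von Neumann's minimax theorem, the minimum in Algorithm 1 is at most $1/n$.

The record $Z_i$ is independent of the past and of $\theta_i$, and its law is in $\mathcal P$. The total capital is multiplied by $1+g_i(\theta_i,Z_i)$ in round $i$, so its final expectation is at most $(1+1/n)^n<3$.

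At most $(N+1)^{2k}$ sets have at most $k$ runs. Each bet on $F$ therefore starts with capital at least $\exp\{-O(\Gamma)\}$. Apply $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, to both signs of a stake $\eta>0$. This gives
$$\mathbb E\exp\{n\eta|\langle F\rangle|-n\eta^2\langle F^2\rangle\}\le\exp\{O(\Gamma)\}.$$
By Jensen's inequality, $\mathbb E|\langle F\rangle|\lesssim\eta\,\mathbb E\langle F^2\rangle+\Gamma/(n\eta)$. Some available stake is within a factor of two of
$$\min\big[(2\|F\|_\infty)^{-1},\ \{\Gamma/(n\,\mathbb E\langle F^2\rangle)\}^{1/2}\big],$$
and this stake gives the result. ∎

For the next two lemmas, let $\phi$ be $1$, $\kappa\omega_\theta$ or a layer $d_u$, so that $|\phi|\le1$. Let $\ell\ge1$ satisfy $2^{m'q}\lesssim\ell$, where $m'=0$ for scalar multipliers. Choose $\pi\in[\ell/n,1]$ with $\mathbb E\langle|\phi|\rangle\le\pi$, and define
$$n'=n\pi,\qquad\mathbb E_\phi F=\pi^{-1}\mathbb E\langle|\phi|F\rangle,\qquad\|f\|_I^2=\mathbb E_\phi\Big[\frac1N\sum_{l\in I}R_lf_l^2\Big].$$
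Inside these norms, $V_*$ and $\lambda_*$ denote the grid sequences. Note that $\mathbb E_\phi1\le1$. Since $\theta_i$ is independent of $O_i$ and $\phi$ depends only on $(\theta,H_1)$, we may condition on $\mathcal G_l$ under $P_*$ inside $\mathbb E_\phi$, holding $\theta$ fixed.

Put $e(k,m)^2=(k\log N+2^{mp}+\ell)/n'$. For a test $\psi F$ in group $(k,m,m')$ with $\psi\in\{\phi,|\phi|\}$, Lemma S3 gives
$$\pi^{-1}\mathbb E|\langle\psi F\rangle|\lesssim(\mathbb E_\phi F^2)^{1/2}e(k,m)+\|F\|_\infty e(k,m)^2.\tag{S4}$$
The left side is at most $\|F\|_\infty$, so it is also $\lesssim\|F\|_\infty e(k,m)$.

**Lemma S4.** If $c=(I,v,\lambda)$ has level $m$ and $I$ has at most $k$ runs, then
$$\|\lambda-\lambda_\theta\|_I\lesssim e(k,m)+\|\lambda-\lambda_*\|_I,$$
$$\|v-V_\theta\|_{I^c}\lesssim e(k,m)+\|\lambda-\lambda_*\|_I+\|v-V_*\|_{I^c}.$$

*Proof.* Let $x=\|\lambda-\lambda_\theta\|_I$. Conditioning each summand on $\mathcal G_l$ gives $\mathbb E_\phi F_1^c\ge x^2-x\|\lambda-\lambda_*\|_I$. Cauchy–Schwarz and $E_*[D_l\mid\mathcal G_l]\le L/N$ give $\mathbb E_\phi(F_1^c)^2\lesssim x^2$. Since $|F_1^c|\lesssim1$, (S4) yields
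$$x^2\lesssim x\{\|\lambda-\lambda_*\|_I+e(k,m)\}+e(k,m)^2,$$
which proves the first bound.

Now let $x=\|v-V_\theta\|_{I^c}$ and $y=\|\lambda-\lambda_*\|_I+\|v-V_*\|_{I^c}$. On $\{R_l=1\}$, write $E_*[\mathscr T_l^c\mid\mathcal G_l]=V_{*,l}+B_l$. In each summand of (S1), bound the factor involving the forecast by a constant. Jensen's inequality then gives $\mathbb E_\phi[R_lB_l^2]\lesssim y^2$ for every $l$. Thus $\mathbb E_\phi F_2^c\ge x^2-O(xy)$. Also $\mathbb E_\phi(F_2^c)^2\lesssim x^2$ and $|F_2^c|\lesssim1$. Apply (S4) as before. ∎

The next lemma is the main step. Put $\rho(x)=x^{-2/(2+p)}+x^{-1/p}$ and
$$\varepsilon=\rho(n')\log N+\frac\ell{n'}+(n')^{-\gamma/3}\Big(\frac{\ell+\log N}{n'}\Big)^{1/2}.$$

**Lemma S5.** Under Conditions 1–4 there is a nonrandom hybrid $c$ such that
$$\pi^{-1}\mathbb E|\langle\phi(\mathscr T^c-\mathscr T^\theta)\rangle|+\mathbb E_\phi\big|E_*[\mathscr T^c\mid H_1]-\beta_*\big|\lesssim\varepsilon.$$
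If $\pi=\ell=1$, then also $\mathbb E_\phi(\mathscr T^c-\mathscr T^\theta)^2\to0$, uniformly over the laws.

*Proof.* Set
$$r=(n')^{-1/(2+p)},\quad k_0=\lceil n'r^2\rceil,\quad m_0=\lceil\log_2(1/r)\rceil,\quad m_1=\lceil p^{-1}\log_2n'\rceil,$$
and $e_0^2=(k_0\log N+\ell)/n'$. Since $p\ge1$, we have $m_0\le m_1\le M$ and $k_0\ge(n')^{1/3}$. Also $2^{m_0p}\lesssim k_0$, $r\le e_0$, and
$$e_0^2+k_0^{-1/2-\gamma}e_0\lesssim\varepsilon.\tag{S5}$$

Let $I_0$ be the union of the gaps that are longer than $1/k_0$ or not ordinary. It has at most $k_0+2K$ runs. Choose $v^m\in\mathcal V_m$ and $\lambda^m\in\mathcal L_m$ within $2^{-m}$ of $v^\circ$ and $\lambda^\circ$. Put $c_m=(I_0,v^m,\lambda^m)$ and $c=c_{m_1}$.

Since $\pi\ge1/n$ and $N^{-\gamma}\lesssim n^{-2}$, Lemma S2 gives
$$\|\lambda^\circ-\lambda_*\|_{I_*}+\|v^\circ-V_*\|_{I_*^c}\lesssim1/n,\qquad\|v^\circ-V_*\|_I\lesssim a^{1/2+\gamma}+N^{-1/2},\tag{S6}$$
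for any union $I$ of ordinary gaps each of length at most $a$.

*Step 1: the first hybrid.* By (S2), Lemma S4 and (S6),
$$\{\mathbb E_\phi(\mathscr T^{c_{m_0}}-\mathscr T^\theta)^2\}^{1/2}\lesssim\|\lambda^{m_0}-\lambda_\theta\|_{I_0}+\|v^{m_0}-V_\theta\|_{I_0^c}\lesssim e_0+k_0^{-1/2-\gamma}.$$
Then (S4) and (S5) give $\pi^{-1}\mathbb E|\langle\phi(\mathscr T^{c_{m_0}}-\mathscr T^\theta)\rangle|\lesssim\varepsilon$. By (S2), $\|\mathscr T^c-\mathscr T^{c_{m_0}}\|_\infty\lesssim r$, so the display also proves the last assertion of the lemma.

*Step 2: chaining.* By (S2), $\|\mathscr T^{c_m}-\mathscr T^{c_{m-1}}\|_\infty\lesssim2^{-m}$. This holds on all of $\mathcal Z$, because every block value is attained by some history. The observation after (S4) gives
$$\pi^{-1}\mathbb E|\langle\phi(\mathscr T^c-\mathscr T^{c_{m_0}})\rangle|\lesssim\sum_{m_0<m\le m_1}2^{-m}\big\{e_0+2^{mp/2}(n')^{-1/2}\big\}\lesssim re_0+M\rho(n')\lesssim\varepsilon.$$
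Here we used that $2^{m(p/2-1)}(n')^{-1/2}$ is monotone in $m$, of order $r^2$ at $m_0$ and of order $(n')^{-1/p}$ at $m_1$.

*Step 3: the short gaps.* By (S1), Lemma S2(a) and (S6),
$$\mathbb E_\phi\big|E_*[\mathscr T^c\mid H_1]-\beta_*\big|\lesssim2^{-m_1}+\frac1n+\mathbb E_\phi\Big[\frac1N\sum_{l\in I_*\setminus I_0}R_l|v^\circ_l-V_{*,l}|\,|\lambda_{\theta,l}-\lambda_{*,l}|\Big].$$
The first two terms are $\lesssim\varepsilon$. For $k=k_0,2k_0,4k_0,\ldots$ up to $N$, let $I^{(k)}$ be the union of the ordinary gaps with length in $(1/(2k),1/k]$. These sets partition $I_*\setminus I_0$, and $I^{(k)}$ has at most $2k$ runs.

Apply the first bound of Lemma S4 to $(I^{(k)},v^{m_0},\lambda^{m_0})$. With (S6) and $r^2\le k/n'$, it gives
$$\|\lambda_\theta-\lambda_*\|_{I^{(k)}}\lesssim\{(k\log N+\ell)/n'\}^{1/2}.$$
This norm is also at most $L$. By Cauchy–Schwarz and (S6), the remaining term is therefore bounded by a multiple of
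$$N^{-1/2}\log N+\sum_kk^{-1/2-\gamma}\Big(\frac{k\log N+\ell}{n'}\Big)^{1/2}\lesssim\frac1n+k_0^{-\gamma}\Big(\frac{\log N+\ell}{n'}\Big)^{1/2}\lesssim\varepsilon.\qquad∎$$

*Proof of Theorem 1.* Increasing $p$ if necessary, assume $2\le p<2+q$. Put $\delta=n^{-1/(2+q)}$, $m'=\lceil\log_2(1/\delta)\rceil$ and $\ell=n\delta^2$. Then $2^{m'q}+\log N\lesssim\ell$. Let $b$ be the member of $\mathcal B_{m'}$ nearest to $\beta_*$ in $L^2(P_*)$, and put $d=b-V_{\theta,1}$ and $x^2=\mathbb E\langle d^2\rangle+\delta^2$. We have
$$\mathbb E\langle d^2\rangle=\mathbb E\langle d(b-\beta_*)\rangle+\mathbb E\langle d(\mathscr T^\theta-V_{\theta,1})\rangle+\mathbb E\langle d(\beta_*-\mathscr T^\theta)\rangle.$$
The first term is at most $x\|b-\beta_*\|_2$. The second is $\lesssim x\delta$ by Lemma S3.

For the third, note that $|d-\sum_uu\,d_u|\le1/n$. Apply Lemma S5 to $\phi=d_u$ with $\pi_u=\max(\mathbb E\langle|d_u|\rangle,\delta^2)$. Since $|d_u|\le2d_u^2$, we have $u\pi_u^{1/2}\lesssim x$. Also $n\pi_u\ge\ell$, and $\pi_u\rho(n\pi_u)\le2\pi_u^{1/2}n^{-1/p}$ because $p\ge2$. Hence
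$$u\,|\mathbb E\langle d_u(\beta_*-\mathscr T^\theta)\rangle|\lesssim xn^{-1/p}\log N+u\delta^2+x\delta\ell^{-\gamma/3}.$$
Sum over the $M+1$ layers. Both $n^{-1/p}/\delta$ and $\ell^{-\gamma/3}$ are negative powers of $n$, so the logarithms are absorbed and the sum is $\lesssim x\delta$.

It follows that $x\lesssim\|b-\beta_*\|_2+\delta$. By convexity and the independence of $\theta_i$ and $O_i$, $\mathbb E\|\hat\beta-b\|_2^2\le x^2$. Since $\mathcal B_{m'}$ is a $\delta$-net of $\mathcal B$, the theorem follows. ∎

## S3 Asymptotic normality and efficiency

*Proof of Theorem 2.* (a) The weight $\omega_\theta$ is bounded above and away from zero. Apply Lemma S5 with $\phi=\kappa\omega_\theta$ and $\pi=\ell=1$. Put $\xi=\omega_\theta(\mathscr T^c-E_*\mathscr T^c)$, where $E_*$ holds $\theta$ fixed. Then
$$\mathbb E\big|\langle\omega_\theta\rangle(\hat\alpha-\alpha_*)-\langle\xi\rangle\big|\lesssim\rho(n)\log^2n+n^{-1/2-\gamma/3}\log n.\tag{S7}$$
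The $\xi(\theta_i,O_i)$ are bounded martingale differences, so $\mathbb E|\langle\xi\rangle|\lesssim n^{-1/2}$. This proves (a).

(b) Take any sequence of laws satisfying the assumptions. Since $p<2$, the right side of (S7) is $o(n^{-1/2})$. By the martingale central limit theorem (McLeish, 1974), uniformly bounded martingale differences with $\langle\xi^2\rangle\to1$ in probability satisfy $\sqrt n\langle\xi\rangle\to\mathrm N(0,1)$. It remains to verify that $\langle\xi^2\rangle\to1$.

For uniformly bounded $F,F'$, write $F\approx F'$ if $\mathbb E\langle|F-F'|\rangle\to0$. Lemma S5 gives $\mathscr T^c\approx\mathscr T^\theta$ and $E_*\mathscr T^c\approx\alpha_*$. Lemma S3 for the tests $\psi(\mathscr T^\theta-\alpha_\theta)$ then gives $\mathbb E\langle\psi(\alpha_*-\alpha_\theta)\rangle\to0$ for $\psi=1$ and $\psi=\alpha_\theta$. Subtracting the second limit from $\alpha_*$ times the first yields $\mathbb E\langle(\alpha_*-\alpha_\theta)^2\rangle\to0$.

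Hence $\xi\approx\omega_\theta(\mathscr T^\theta-\alpha_\theta)$. The test $\omega_\theta^2\{(\mathscr T^\theta-\alpha_\theta)^2-\sigma_\theta^2\}$ now gives
$$\langle\xi^2\rangle=\langle\omega_\theta^2\sigma_\theta^2\rangle+o_p(1).$$
We have $\omega_\theta\sigma_\theta=1$ unless $\sigma_\theta<\kappa$. In that case Lemma S1 gives $\alpha_\theta(1-\alpha_\theta)<\kappa^2$, and so $|\alpha_\theta-\alpha_*|\ge\kappa^2$. The expected fraction of such rounds tends to zero, which proves (b).

(c) Identify a grid sequence with the step process that is constant on each bin. Fix $\epsilon>0$. Under either alternative there are a fixed level $m$ and $(v,\lambda)\in\mathcal V_m\times\mathcal L_m$ whose grid versions are within $\epsilon$ of $(V_*,\lambda_*)$ in $L^2(dt\times P_*)$ for all large $n$. Under the first alternative this follows from (S3). Under the second, a fixed step process differs from its grid version on a bounded number of bins.

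Take $\phi=\pi=\ell=1$. By Lemma S2(a), the martingale property of $V_*$ and Jensen's inequality, the norms of $v-V_*$ and $\lambda-\lambda_*$ over all bins are at most $\epsilon+o(1)$. Apply Lemma S4 with $I=\{1,\dots,N\}$ and with $I=\emptyset$. Together with (S2), this gives
$$\mathbb E\langle\{\mathscr T^\theta-\mathscr T_1(v,\lambda)\}^2\rangle\lesssim\epsilon^2+o(1).$$
The variable $\mathscr T_1(v,\lambda)$ differs by $O(1/N)$ from (1) evaluated at the grid versions. By the argument for (S2), with integrals in place of sums, (1) is Lipschitz from $L^2(dt\times P_*)$ to $L^2(P_*)$. Since $\epsilon$ is arbitrary, $\mathscr T^\theta\approx\mathscr T_*$.

Let $\sigma_*^2=\mathrm{Var}_*\mathscr T_*$. The tests $\psi\{(\mathscr T^\theta-\alpha_\theta)^2-\sigma^2_\theta\}$ with $\psi=1,\sigma_\theta^2$ give $\sigma_\theta^2\approx\sigma_*^2$, by the same subtraction as in (b). The fraction of rounds with $\sigma_\theta<\kappa$ vanishes, so $\sigma_*\ge\kappa$ and $\omega_\theta\approx1/\sigma_*$.

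The variables $\xi-(\mathscr T_*-\alpha_*)/\sigma_*$ are thus martingale differences whose average second moment tends to zero, so their average is $o_p(n^{-1/2})$. With (S7), we obtain $\hat\alpha-\alpha_*=\langle\mathscr T_*-\alpha_*\rangle+o_p(n^{-1/2})$. ∎

## S4 Lower bounds

*Proof of Theorem 3.* We use the random-cell device of Robins and Ritov (1997). Divide a time interval into three equal phases. Events occur only in the first and third, censoring occurs independently and only in the second, and times are uniform within phases.

Let $s$ be the probability of surviving the first phase, $g$ that of remaining uncensored, and $\alpha$ that of surviving all phases. The observed outcomes (early event, censored, late event, event-free) have probabilities
$$\big(1-s,\ s(1-g),\ (s-\alpha)g,\ \alpha g\big).$$
Consider two worlds, each with two types of individual, and the following values of $(s,g,\alpha)$.

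| | Outcome type | Censoring type |
|---|---|---|
| World 1 | $(1/2,\ 1,\ 5/12)$ | $(1,\ 1/2,\ 5/12)$ |
| World 2 | $(1,\ 3/4,\ 1/2)$ | $(1/2,\ 1/2,\ 1/2)$ |

In both worlds, the equal mixture of the two types has outcome probabilities $(1/4,1/4,3/16,5/16)$. Let $\mathcal V$ contain the outcome processes of the two outcome types, and let $\mathcal L$ contain the hazard with $g=1/2$.

Let $H_1$ be uniform on $\{1,\dots,J\}$ with $J=n^2$, and assign the types to its values by independent fair coins. For every assignment, $\alpha_*=5/12$ in world 1 and $\alpha_*=1/2$ in world 2. With probability at least $1/2$ the sampled covariates are distinct, and on this event the two mixture laws of the sample coincide. The two error probabilities of any test between the worlds therefore sum to at least $1/2$. Since the targets differ by $1/12$, the stated bound follows.

For (a), let every individual pass through the phases on $[0,1]$. Hazards are at most 3, and the working curves are Lipschitz within phases, so Lemma 1 applies. For each value of $H_1$, one working model is correct at all times.

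For (b), let individuals with $H_1=j$ pass through the phases on $[(j-1)/J,j/J]$. Outside this interval their censoring hazard is zero, and their outcome process equals $\alpha_*$ before it and $1(T>t)$ after it. Both working models are thus correct for them there. At a time in the $j$th interval, the model matching the type of $j$ is therefore correct for all individuals, and Condition 2 holds. ∎
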